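# Randomized Rounding with Patching: A Size-Independent Error Bound for Unrestricted Global Routing

Claude

*Autonomous unpublished manuscript*

We consider global routing in the $n\times n$ lattice when every net may be wired by any Steiner tree. We show that a fractional routing of width at most $W$, where $W\ge1$, can be converted in expected polynomial time into an integral routing of width at most $W+O(\sqrt W)$. The error depends neither on $n$ nor on the sizes of the nets. For $W\le n^{5/4}$ and nets of unbounded size, its order is best possible. The main tool is a local lemma which needs no bound on the dependency degree, and in exchange lets the assignment vary slowly over the lattice.

## 1. General Outline

Let $L_n$ be the $n\times n$ lattice, $n\ge2$. A *net* is a set of at least two nodes, called its *pins*. A *routing* of a collection of nets chooses for each net a tree containing its pins. The *load* of an edge is the number of chosen trees that use it, and the *width* is the largest load. A *fractional routing* gives each net a probability distribution on such trees, and its loads are the expected loads.

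Raghavan and Thompson [20] introduced randomized rounding through this problem, with a list of permitted trees for each net. From a fractional routing of width $W=\Omega(\log n)$ they obtain width $W+O(\sqrt{W\log n})$. For $W=1$ the method gives $O(\log n/\log\log n)$ [19].

No method that selects from the lists can avoid a dependence on $n$. The standard example (compare [14]) has $k$ nets with $k$ equally weighted routes each. For each of the $k^k$ selections, there is an edge common to exactly the selected routes.

The lists, however, belong to the formulation and not to the chip. Suppose that every tree is permitted. Must the cost of integrality still grow with the array, and what is its true order? We prove the following.

* Every fractional routing of width at most $W$, $W\ge1$, can be rounded so that no load increases by more than $O(\sqrt W)$ (Theorem 3.3).
* For each fixed $0<\varepsilon\le1$, a routing of width at most $(1+\varepsilon)\mathrm{OPT}+O(1/\varepsilon)$ can be found in expected polynomial time (Corollary 3.4).
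* For $1\le W\le n^{5/4}$ there are instances in $L_n$, with fractional optimum at most $W$, whose integral and fractional optima differ by $\Omega(\sqrt W)$ (Theorem 4.3).

All implied constants in these width bounds are absolute.

The problem without lists is also known as multicast congestion. The algorithms of Carr and Vempala [5] and of Jansen and Zhang [11] retain a logarithmic additive term. If all trees have at most $d$ edges, the theorem of Karp *et al.* [12] gives error $O(d)$, and the local lemma essentially replaces $\log n$ by $\log d$ [13]. But $d$ may be of order $n^2$.

For two-pin nets in the lattice, Rabani [18] approximated the optimum of the related path colouring problem within a constant factor, by rounding in stages. Additive errors independent of the size of the graph are known for single-source flows [6] and for special planar families of two-pin instances [2], [17]. We know of no earlier bound independent of $n$ for general nets in the lattice, even with the loss of a constant factor.

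Our technique lets a net follow different trees in different regions, and joins the pieces by wiring the borders between the regions. We call this *patching*. When each net has two trees, the algorithm has three phases:

1. On a coarse sublattice, find slowly varying choices of trees that avoid certain rare events.
2. Correct these choices at successively finer scales, with geometrically summable costs.
3. Round the small fractional part that remains, and patch.

We use two inequalities from probability theory.

**Theorem 1.1** (Talagrand [21]). *If $\sigma$ is uniform in $\{\pm1\}^I$ and $\mathcal K\subseteq\mathbb R^I$ is closed and convex, then the Euclidean distance satisfies*
$$\Pr[\sigma\in\mathcal K]\cdot\Pr[\operatorname{dist}_2(\sigma,\mathcal K)>\rho]\le e^{-\rho^2/16}.$$

**Theorem 1.2** (Bernstein). *A sum of independent random variables with values in $[0,2]$ and total variance $\nu$ exceeds its mean by more than $\lambda$ with probability at most $\exp(-\lambda^2/(2\nu+4\lambda/3))$.*

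Section 2 proves the local lemma used in the first and third phases. Section 3 gives the rounding algorithm, and Section 4 the lower bound. Section 5 discusses the limits of the results.

## 2. A Local Lemma with Slowly Varying Assignments

The lemma of Erdős and Lovász [7] finds one assignment that avoids all bad events, provided that each event shares variables with few others. A long net violates this condition. We drop the condition, and allow each point of the lattice its own assignment.

**Theorem 2.1.** *Let $t\ge200$ be an integer, let $I$ be a finite set, and let $V=\{0,\dots,n-1\}^2$. For each $v\in V$, let $B_v\subseteq\{\pm1\}^I$ be an event of uniform probability at most $t^{-2000}$, determined by a set $S_v$ of at most $t$ coordinates. Then there are vectors $\sigma_v\notin B_v$ such that $\sigma_u$ and $\sigma_v$ differ in at most four coordinates whenever $u$ and $v$ are adjacent.*

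*Given the sets $S_v$ and membership tests for the $B_v$, such vectors can be found in an expected number of steps and tests polynomial in $n$, $t$ and $|I|$.*

The proof reduces the problem to one of the same kind on a coarser lattice. It borrows the table of spare values from Moser and Tardos [16], and the treatment of rare defects scale by scale from Gács [8].

**Proof.** *Interpolation.* Order $I$. For sign vectors $\alpha,\beta$, let $\gamma(\alpha,\beta,s)$ be obtained from $\alpha$ by changing the first $s$ coordinates in which it differs from $\beta$, or all of them if there are fewer. Changing $s$ by one alters at most one coordinate of the result. Changing one coordinate of $\alpha$ or $\beta$ alters at most two.

Suppose that four vectors $\eta_{00},\eta_{10},\eta_{01},\eta_{11}$ agree outside a set of $M$ coordinates. Put
$$\sigma(a,b)=\gamma\bigl(\gamma(\eta_{00},\eta_{10},a),\ \gamma(\eta_{01},\eta_{11},a),\ b\bigr),\qquad 0\le a,b\le M. \tag{2.1}$$
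Adjacent values differ in at most four coordinates. On each side of the square, the values are given by $\gamma$ applied to the two ends of that side, so neighbouring squares fit together.

Each application of $\gamma$ copies one argument on an initial segment of $I$ and the other argument elsewhere. Thus $\sigma(a,b)$ copies each coordinate from one of the four corners, by a rule specified by three initial segments. Call such a rule a *selector*. The selectors have at most $(t+1)^3$ different restrictions to any $S_v$.

*The coarse events.* We use induction on $n$, for all $t$ and $I$ simultaneously. If $n\le t$, a single random vector avoids all the events with probability at least $1/2$.

Otherwise put $M=t^2$ and $n'=\lceil n/M\rceil$. For $q\in\{0,\dots,n'-1\}^2$, *block* $q$ is $V\cap(Mq+\{0,\dots,M-1\}^2)$. Its *corners* are the elements of $q+\{0,1\}^2$.

A *table* is an element $\tau$ of $\{\pm1\}^{I\times\{0,\dots,180\}}$; the second index is the *row*. A *plan* for a corner consists of a nonzero row $\rho$ and a set $X$ of at most 44 points from the blocks having that corner. The plan reads coordinate $i$ from row $\rho$ if $i\in\bigcup_{v\in X}S_v$, and from row 0 otherwise. A corner has at most $180(4M^2+1)^{44}\le t^{191}$ plans.

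Choose a point $v$ of block $q$, a plan for each corner of $q$, and a selector. These determine a row $\pi(i)$ for each $i\in S_v$. We call $(v,\pi)$ a *reading* of the block, and the pairs $(i,\pi(i))$ its *entries*. A reading uses at most four nonzero rows. A block has at most $M^2(t+1)^3t^{764}\le t^{772}$ readings.

A reading is a *defect* of $\tau$ if the values $\tau(i,\pi(i))$, $i\in S_v$, can be made to satisfy $B_v$ by at most 16 changes. For a random table this has probability at most $(t+1)^{16}t^{-2000}\le t^{-1983}$.

Let $B'_q$ be the event that block $q$ has twelve defects with pairwise disjoint sets of entries. Readings with disjoint entries are independent, so
$$\Pr[B'_q]\le\bigl(t^{772-1983}\bigr)^{12}\le (t^6)^{-2000}.$$
This event is determined by at most $181tM^2\le t^6$ entries. By induction there are tables $\tau_q\notin B'_q$, with adjacent tables differing in at most four entries. Extend them to $\{0,\dots,n'\}^2$ by copying the nearest table.

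*Return to the fine lattice.* In each block $q$, choose a maximal family $\mathcal D_q$ of defects of $\tau_q$ with pairwise disjoint entries. It has at most eleven members.

A corner $c$ belongs to at most four blocks. Their families contain at most 44 defects, which use at most 176 nonzero rows. Give $c$ the plan consisting of the points of these defects and a nonzero row that none of them uses. This plan reads no entry of any of these defects. Let $\eta_c$ be the vector that it reads from $\tau_c$.

The tables at the four corners of block $q$ agree with $\tau_q$ outside a set of 16 entries. Hence the four vectors $\eta_c$ agree outside a set of $176t+16\le M$ coordinates. We may therefore define $\sigma_v$ throughout the block by (2.1).

The four plans and the selector at $v$ give a reading whose entries are disjoint from those of $\mathcal D_q$. By maximality, it is not a defect of $\tau_q$. Its values in $\tau_q$ differ from those of $\sigma_v$ in at most 16 places, so $\sigma_v\notin B_v$.

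*Running time.* At depth $k$ the parameter is $t_k=t^{6^k}\le\max(t,n^6)$, and there are $181^k|I|$ coordinates. The depth is $O(\log\log n)$. By enumeration, a test at depth $k+1$, or the choice of one family $\mathcal D_q$, takes $t_k^{O(1)}$ tests at depth $k$. The product of all the $t_k$ is at most the square of the last one. The total work is therefore polynomial. ∎

## 3. Randomized Rounding with Patching

A *face* is a unit square of the lattice. Reconnecting partial solutions along borders is familiar from geometric approximation schemes [3]. We need the following form of it.

**Lemma 3.1.** *Let $T^+$ and $T^-$ be trees for the same net, lying in a lattice rectangle $R$ that has at least one face. Give each face of $R$ a sign. Let $T$ consist of*

* *the edges between two faces of $R$ of opposite signs, and*
* *for each sign $s$, the edges of $T^s$ all of whose incident faces in $R$ have sign $s$.*

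*Then $T$ connects the pins.*

**Proof.** Otherwise some minimal edge cut of $R$ separates two pins and avoids $T$. This cut is a cycle in the planar dual, and the cycle remains connected when the outer face is deleted. No edge of the cut lies between faces of opposite signs, so all faces of $R$ on the cycle have the same sign $s$. The tree $T^s$ contains an edge of the cut. That edge belongs to $T$, a contradiction. ∎

We first treat fractional routings with weights $1/2$.

**Theorem 3.2.** *Suppose that each net $i\in I$ has two trees $T_i^+,T_i^-$, and that each edge lies in $T_i^+\cup T_i^-$ for at most $t$ nets, where $1\le t\le|I|$. Let $x(e)$ be the load when every tree has weight $1/2$. Then a routing with loads at most $x(e)+K_1\sqrt t$ can be found in expected polynomial time, where $K_1$ is an absolute constant.*

**Proof.** Increasing $t$ by at most a constant factor, we may assume that $t=16^J$ and that $t$ is sufficiently large. Put $r=2^J=t^{1/4}$.

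If both trees of a net lie in one lattice line, route the net along the segment spanned by its pins. This segment lies in both trees, so we may set the net aside. For every other net, let $R_i$ be the bounding rectangle of $T_i^+\cup T_i^-$.

Regard $L_n$ as part of the infinite lattice, and index the faces by $\mathbb Z^2$. For a face $f$, an edge $e$ and $h\in\mathbb R^I$, put
$$A_f=\{i:f\subseteq R_i\},\qquad a_e(i)=\mathbf 1[e\in T_i^+]-\mathbf 1[e\in T_i^-],\qquad \|h\|=\max_f\sum_{i\in A_f}|h(i)|.$$
Distances between vectors are measured in this norm.

For $q\in2^j\mathbb Z^2$, let $Q_{j,q}$ be the square formed by the faces $f$ with $|f-q|_\infty<2^j$. Let $S_{j,q}$ be the set of nets for which $T_i^+\cup T_i^-$ has an edge in this square. Then
$$|S_{j,q}|\le8\cdot4^jt,\qquad |S_{j,q}\cap A_f|\le10\cdot2^jt\quad\text{for every }f. \tag{3.1}$$
The first bound counts edges. For the second, note that $T_i^+\cup T_i^-$ is connected. Either it uses one of the $4\cdot2^{j+1}$ edges leaving the square, or it lies within the square. In the latter case, if $i\in A_f$, it uses one of the $2^{j+1}$ vertical edges of the square in the row of $f$.

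We now define convex subsets of $[-1,1]^I$. Let $\mathcal K_{0,f}$ consist of the vectors $z$ with $\langle a_e,z\rangle\le3\sqrt t$ for the four sides $e$ of $f$. Put $\delta_j=\lceil8\sqrt{10\cdot2^jt}\,\rceil$. Let $\mathcal K_{j+1,q}$ consist of the vectors within distance $\delta_j$ of each of the nine sets $\mathcal K_{j,q'}$ with $|q'-q|_\infty\le2^j$.

By induction, membership in $\mathcal K_{j,q}$ depends only on the coordinates in $S_{j,q}$. Whenever we move a point of the cube to a nearest point of $\mathcal K_{j,q}$, we change only these coordinates.

We claim that a uniform sign vector $\sigma$ lies in $\mathcal K_{j,q}$ with probability at least $1/2$. For $j=0$, Chebyshev's inequality bounds the failure probability by $4/9$. If the claim holds at level $j$, then Theorem 1.1, the Cauchy–Schwarz inequality and (3.1) give
$$\Pr\Bigl[\operatorname{dist}(\sigma,\mathcal K_{j,q})>\rho\sqrt{10\cdot2^jt}\Bigr]\le2e^{-\rho^2/16}. \tag{3.2}$$
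Take $\rho=8$. Since $18e^{-4}<1/2$, the claim follows at level $j+1$.

*Phase 1: coarse choices.* Fix a square of face indices, with corners in $r\mathbb Z^2$, that contains all faces touching $L_n$. For each of its points $q\in r\mathbb Z^2$, consider the bad event
$$\operatorname{dist}(\sigma,\mathcal K_{J,q})>r\sqrt t.$$
It depends on at most $8r^2t\le t^2$ coordinates. By (3.2), its probability is at most $2e^{-r/160}\le t^{-4000}$. Theorem 2.1, with parameter $t^2$, supplies sign vectors $\sigma_q$ that avoid these events.

Move each $\sigma_q$ to a nearest point $z_{J,q}\in\mathcal K_{J,q}$. At neighbouring points of $r\mathbb Z^2$, these vectors are at distance at most $2r\sqrt t+8\le3r\sqrt t$.

*Phase 2: refinement.* For $j=J-1,\dots,0$, and each $q\in2^j\mathbb Z^2$ in the square, average the vectors $z_{j+1,q^*}$ over the one, two or four points $q^*\in2^{j+1}\mathbb Z^2$ nearest to $q$. Each of these vectors is within $\delta_j$ of $\mathcal K_{j,q}$. By convexity, so is their average. Move the average to a nearest point $z_{j,q}\in\mathcal K_{j,q}$.

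Let $D_j$ be the largest distance between neighbouring vectors at level $j$. Then $D_j\le D_{j+1}/2+2\delta_j$, and hence
$$D_0\le3\sqrt t+2\sum_{j\ge0}2^{-j}\delta_j=O(\sqrt t).$$
The vectors $z_f=z_{0,f}$ have three properties:

(a) $\langle a_e,z_f\rangle\le3\sqrt t$ for every side $e$ of $f$.

(b) $\|z_f-z_{f'}\|=O(\sqrt t)$ for adjacent faces $f,f'$.

(c) There is a sign vector $\sigma^f$ that differs from $z_f$ in $O(t^{3/2})$ coordinates and satisfies $\|z_f-\sigma^f\|=O(t^{3/4})$.

To see (c), take $\sigma^f=\sigma_q$, where $q$ is a corner of a square of $r\mathbb Z^2$ containing $f$. The vector $z_f$ is within $\sum_{j<J}\delta_j$ of a convex combination of the four vectors $z_{J,q'}$ at the corners of that square. It is therefore within $O(r\sqrt t)$ of $\sigma_q$. The four sign vectors at the corners disagree in at most 16 coordinates. Every other changed coordinate belongs to one of the $O(r^2t)$ nets having an edge within distance $O(r)$ of $f$.

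*Phase 3: thresholds.* Let the numbers $U(i)$, $i\in I$, be independent and uniform in $[-1,1]$. Put $s_i(f)=+1$ if $z_f(i)>U(i)$, and $s_i(f)=-1$ otherwise.

For any assignment of signs $s_i(f)$, Lemma 3.1 applied in each $R_i$ gives a routing. Its load on the edge $e$ between faces $f$ and $f'$ is at most
$$Z_e=\sum_i\Bigl(\mathbf 1\bigl[e\in T_i^{s_i(f)}\bigr]+\mathbf 1\bigl[i\in A_{f'},\ s_i(f)\ne s_i(f')\bigr]\Bigr). \tag{3.3}$$
Here we take $f$ to be the face below $e$ or to its left. By (a) and (b),
$$\mathbb E Z_e\le x(e)+\tfrac12\langle a_e,z_f\rangle+\tfrac12\|z_f-z_{f'}\|\le x(e)+O(\sqrt t).$$

The $i$th term of (3.3) vanishes unless $i\in A_f\cup A_{f'}$. It differs from its value at the signs $\sigma^f(i),\sigma^{f'}(i)$ with probability at most
$$\tfrac12|z_f(i)-\sigma^f(i)|+\tfrac12|z_{f'}(i)-\sigma^{f'}(i)|.$$
By (c), the variance of $Z_e$ is $O(t^{3/4})$, and $Z_e$ involves only $O(t^{3/2})$ of the thresholds.

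Now restrict each $U(i)$ to the midpoints of $t^2$ equal subintervals of $[-1,1]$, so that it is specified by $8J$ fair bits. This changes the mean and the variance by $O(1)$. By Theorem 1.2,
$$\Pr[Z_e>\mathbb EZ_e+\sqrt t]\le\exp(-\Omega(t^{1/4})).$$
Let the bad event at $f$ be that this happens for its upper or right side. The event depends on at most $t^2$ bits, and its probability is at most $t^{-4000}$. Theorem 2.1 gives threshold vectors $U_f$ that avoid these events and differ at adjacent faces for at most four nets.

Define the final signs at $f$ from $z_f$ and $U_f$. Then (3.3) exceeds its value under the single threshold vector $U_f$ by at most four. Patch, and prune each route to a tree. All loads are now at most $x(e)+O(\sqrt t)$.

Finally, unfolding the definition of $\mathcal K_{j,q}$ expresses it as the projection of a system of linear inequalities. The system has polynomial size, because $9^J=t^{O(1)}$. All the nearest points can therefore be found by linear programming. ∎

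Arbitrary weights are handled by repeated halving, as in Lovász, Spencer and Vesztergombi [15].

**Theorem 3.3.** *There is an absolute constant $K$ with the following property. Suppose that a fractional routing in $L_n$ has loads $x(e)\le W$, where $W\ge1$. Then, with all trees permitted, there is a routing whose load on each edge $e$ is at most*
$$x(e)+K\sqrt W.$$
*It can be found in expected polynomial time from a list of the trees of the fractional routing and their rational weights.*

**Proof.** Let $N$ be the total number of listed trees, and let $k=\lceil\log_2N\rceil$. Round the weights up or down to multiples of $2^{-k}$, keeping the sum for each net equal to one. No load increases by more than one. Each net now has a list of $2^k$ equally weighted trees, with repetitions allowed, and all loads are at most $W_k=W+1$.

Suppose that the lists have length $2^j$, $j\ge1$, and that all loads are at most $W_j$. Pair the trees within each list, and regard each pair as a separate net. Theorem 3.2 applies with $t\le2^jW_j$. It produces lists of length $2^{j-1}$, and increases each fractional load by at most $2K_12^{-j/2}\sqrt{W_j}$.

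Define $W_{j-1}$ by adding this quantity to $W_j$. Then $\sqrt{W_{j-1}}\le\sqrt{W_j}+K_12^{-j/2}$, so
$$\sqrt{W_0}\le\sqrt{W+1}+3K_1.$$
At the end each net has one tree, and no load has increased by more than $W_0-W=O(\sqrt W)$. ∎

**Corollary 3.4.** *Let $W^*$ be the minimum fractional width of an instance in $L_n$, with all trees permitted. For each fixed $0<\varepsilon\le1$, a routing of width at most $(1+\varepsilon)W^*+O(1/\varepsilon)$ can be found in expected polynomial time. In particular, the minimum width can be approximated within a constant factor.*

**Proof.** We use two published results. Minimum Steiner tree in planar graphs with nonnegative edge lengths has a polynomial-time approximation scheme [4]. An $\alpha$-approximation for minimum Steiner tree yields, for each fixed $\eta>0$ and in polynomial time, a fractional routing of width at most $\alpha(1+\eta)W^*$ [11].

Together they give a fractional routing of width $W\le(1+\varepsilon/3)W^*$. Apply Theorem 3.3, and use $K\sqrt{\max(W,1)}\le\varepsilon W/3+O(1/\varepsilon)$. The last assertion follows because every routing of a nonempty instance has width at least $\max(W^*,1)$. ∎

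## 4. Nets that Resist Patching

A lower bound must hold against all trees, including patched ones. We construct a net with two shortest trees, for which any mixture of the two costs extra length. The gadget, rows of pins interrupted at junctions, comes from the reduction of Garey and Johnson [9]. We arrange it in a self-similar pattern. Distances in the plane are rectilinear, and $|T|$ denotes the number of edges of $T$.

*Cells.* Fix an odd $J\ge1$, and put $w_j=2\cdot3^{\lfloor j/2\rfloor}$. A *cell of level $j$* is a rectangle with one distinguished *open side*, of length $1000w_{j+1}$. The sides perpendicular to it have length $1000w_j$.

Two lines perpendicular to the open side divide a cell into equal thirds. If $j\ge1$, the outer thirds are its *children*. They are cells of level $j-1$ whose open sides face the middle third.

Start from a *root* cell of level $J$, centred at the origin, with a vertical open side, and take all its descendants. The cells of level 0 have horizontal open sides. The centre $c_u$ of every cell $u$ lies in $2000\mathbb Z^2$. We call the points of this sublattice *sites*.

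*The net.* For each cell $u$, of level $j$, draw the following segments.

1. Its three sides other than the open side.
2. Unless $u$ is the root, its *rod*. This is the segment from $c_u$ to the centre of the parent, shortened by $10w_j$ at each end. The rod has *weight* $w_j$, and its *ends* are $u$ and the parent.
3. Its *spike*. This runs from the midpoint of the side opposite the open side towards $c_u$. It stops at a distance from $c_u$ equal to the total weight of the rods ending at $u$.

The spike and the rods ending at $u$ are the *arms* of $u$. They lie on different half-axes from the *junction* $c_u$. Let $Y_u$ be the star that joins the junction to their tips. Its length is eleven times the total weight of these rods.

At level 0, the star is a vertical segment of length 22. Let $p$ assign a sign to the centre of each cell of level 0, and be zero at all other sites. Slide each such star vertically, together with its junction, lengthening one arm and shortening the other. Make $c_u$ its lower end if $p(c_u)=1$, and its upper end if $p(c_u)=-1$.

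The pins of the *net with pattern $p$* are all the nodes on the sides, spikes and rods. Let $F$ be the union of these segments.

The sides and spikes form a tree, called the *ground*: if they are drawn from the root downwards, each new segment is attached at just one end. Thus $F$ is a forest whose components are the ground and the rods. All endpoints of segments have even coordinates, so every lattice edge between two pins belongs to $F$.

Let $T^0$ be $F$ together with the stars of odd level, and let $T^1$ be $F$ together with those of even level. Both are trees for the net. Writing $w(R)$ for the weight of a rod, both have length
$$\ell=|F|+11\sum_Rw(R)=O\Bigl(\sum_{j\le J}2^{J-j}3^{j/2}\Bigr)=O(2^J). \tag{4.1}$$

We need a separation property.

**(S)** *All pins within distance $140w(R)$ of a given pin on a rod $R$ lie on the arms of a single cell.*

Indeed, this neighbourhood lies in the interior of the union of the middle thirds of the two ends of $R$. The only pins there are on the arms of those two cells. Any other arm of an end is at least as far from the given pin as the junction of that end. The two junctions are more than $280w(R)$ apart, so only one end can contribute other arms.

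*Signals.* For a function $y$ on edges and a site $v$, let $\partial y(v)$ be the value of $y$ on the edge above $v$ minus its value on the edge below. We identify subgraphs with their indicator functions. Clearly $\|\partial y\|_1\le\|y\|_1$.

If $u$ has level 0, then $\partial Y_u$ equals $p(c_u)$ at $c_u$ and vanishes elsewhere. At higher levels $\partial Y_u=0$. This is because both vertical arms are present, and no tip is a site, its distance from $c_u$ not being divisible by 8. Therefore
$$\partial T^0=\partial F,\qquad \partial T^1=\partial F+p. \tag{4.2}$$

**Lemma 4.1.** *Let $T$ be any tree for this net whose leaves are pins. Then $\xi(T)=|T|-\ell$ is nonnegative, and*
$$\partial T=\partial F+\chi p+\sum_{u\in\mathcal U}\pm p|_u+h, \tag{4.3}$$
*where $\chi\in\{0,1\}$, $\mathcal U$ is a set of cells other than the root, and*
$$\sum_{u\in\mathcal U}w_{\operatorname{level}(u)}+\|h\|_1=O(\xi(T)).$$

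**Proof.** Cut $T$ at its pins. Call the pieces other than edges of $F$ *bridges*. A bridge is a tree whose leaves are pins and whose inner nodes are not.

Starting from the ground, process the bridges one at a time, always taking one that touches a component of $F$ already reached. Designate one of its leaves in such a component. Also designate one leaf on each rod that the bridge is the first to reach, and say that it *owns* these rods. Every rod has exactly one owner.

For a bridge $C$, let $w(C)$ be the total weight of the rods it owns. Let $C'$ be $C$ with its undesignated leaves deleted. Then $|C'|$ is the number of inner nodes of $C$ plus the number of rods it owns. It follows that $|C|\le4|C'|$ and $\sum_C|C'|=|T|-|F|$. With $\xi(C)=|C'|-11w(C)$, we obtain
$$\sum_C\xi(C)=\xi(T),\qquad \sum_C(|C|-|C'|)=|F\setminus T|. \tag{4.4}$$
Say that $C$ *serves* $u$ if its designated leaves consist of exactly one on each arm of $u$. Such a bridge owns precisely the rods ending at $u$.

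*Bridges that serve no cell.* We claim that these satisfy $|C'|\ge(11+\frac16)w(C)$. We may assume that $w(C)>0$.

Suppose first that all designated leaves lie on arms of one cell. They lie on different half-axes from its junction. By considering the bounding rectangle, $|C'|$ is at least the sum of the distances from the junction to these arms.

Some rod $R$ ending at the cell is not owned by $C$. If the spike carries a designated leaf, take for $R$ a rod without one. Otherwise take the rod with the first designated leaf. The bridge owns at most two rods, so $w(C)\le6w(R)$. In the two cases we have respectively
$$|C'|\ge11w(C)+w(R)\qquad\text{and}\qquad|C'|\ge10w(C)+10w(R).$$
Each implies the claim.

Suppose next that the designated leaves do not lie on the arms of one cell. For each owned rod $R$, take the ball of radius $70w(R)$ about its designated leaf. By (S), $C'$ leaves this ball, and so has at least $70w(R)$ edges in it. If several balls share a point, then (S), applied to the centre of the largest, shows that there are at most three of them. Hence $|C'|\ge\frac{70}{3}w(C)$, which proves the claim.

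For a bridge that serves no cell we conclude that $\xi(C)\ge|C'|/67$. In particular,
$$|C|+w(C)=O(\xi(C)). \tag{4.5}$$

*Bridges that serve a cell.* Let $C$ serve a cell $u$ of level $j$, and write $\xi=\xi(C)=|C'|-|Y_u|$. We claim that $\xi\ge0$ and
$$|C|-|C'|+\|\partial C-\partial Y_u\|_1=O(\xi). \tag{4.6}$$
The cell has two opposite arms. For this argument call their direction horizontal. Let $\pi$ be the path in $C'$ between their designated leaves.

The edges of $Y_u$ cross distinct unit strips between consecutive lattice lines, and $C'$ must cross all these strips. Mark one edge of $C'$ across each of them, choosing the horizontal edges on $\pi$. Exactly $\xi$ edges remain unmarked, so $\xi\ge0$.

Call the vertical edges of $\pi$, and the horizontal edges of $C'$ outside $\pi$, *irregular*. Those of the second kind are unmarked. At least half of those of the first kind are unmarked, because $\pi$ starts and ends at the same height. So there are at most $2\xi$ irregular edges.

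If $\xi=0$, this forces $C'=Y_u$. The inner nodes of $Y_u$ are adjacent to no pins other than its tips, so $C=Y_u$.

Now let $\xi\ge1$. Then $C$ lies within distance $\xi+1$ of the bounding rectangle of $Y_u$. If $\xi\le w_j$, this region contains only $O(\xi)$ pins, all near the tips of the arms. If $\xi>w_j$, then $|C|=O(\xi)$. In either case $C$ has $O(\xi)$ leaves, and therefore $O(\xi)$ branch nodes.

Every bend of $C$ meets an irregular edge or an edge to an undesignated leaf, so there are $O(\xi)$ bends. The signal $\partial C$ vanishes wherever $C$ runs straight, and $\|\partial Y_u\|_1\le1$. This proves (4.6).

*Conclusion.* By (4.4)–(4.6), we have $\xi(T)\ge0$ and
$$\partial T=\partial F+\sum_{u\text{ served}}\partial Y_u+h,\qquad\|h\|_1=O(\xi(T)).$$
Here we used that no cell is served twice, since owners are unique. For the same reason, no rod has both ends served.

Put $\chi(u)=1$ if $u$ has even level and is served, or has odd level and is not served. Put $\chi(u)=0$ otherwise. Let $\mathcal U$ consist of the cells at which this value differs from the value at the parent. Telescoping from the root gives (4.3), with $\chi$ the value at the root.

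The rod of a cell in $\mathcal U$ has neither end served, so its owner serves no cell. By (4.5), the total weight of these rods is $O(\xi(T))$. ∎

Changing the state of a cell of level $j$ thus costs length of order at least $3^{j/2}$, while it moves the signal by only $2^{j/2}$ in Euclidean norm. The ratios $(2/3)^{j/2}$ are summable. This lets us adapt the determinant bound of [15].

**Lemma 4.2.** *Let $D=1000w_{J+1}$ and $n\ge8D$. There are nets in $L_n$, and a fractional routing of them with loads $x(e)\le4\ell$, such that every routing has load at least $x(e)+c_12^{J/2}$ on some edge $e$. Here $c_1>0$ is an absolute constant.*

**Proof.** We use the complementary patterns of Golay [10]. Represent functions on sites by Laurent polynomials, with the monomial $X^v$ standing for the site $v$. The children of a cell of level $j$ have their centres at offsets $\pm d_j$, where $d_j$ depends only on $j$. Put $P_0=Q_0=1$ and
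$$P_j=X^{d_j}P_{j-1}+X^{-d_j}Q_{j-1},\qquad Q_j=X^{d_j}P_{j-1}-X^{-d_j}Q_{j-1}.$$
Then $P_J$ and $Q_J$ are patterns. Their restrictions to a cell of level $j$ are translates of $\pm P_j$ or $\pm Q_j$. The parallelogram law gives
$$|P_J|^2+|Q_J|^2=2^{J+1} \tag{4.7}$$
whenever both variables have modulus one.

Let $V_0$ be the set of sites of $L_n$ at distance at least $D$ from its boundary, and put $m=|V_0|$. The lattice has $O(m)$ sites and $O(m)$ edges. Take all translates, by site vectors, of the nets with patterns $P_J$ and $Q_J$ that fit in $L_n$. There are $O(m)$ of them, and they include every translate whose pattern meets $V_0$. Each edge lies in $T^0\cup T^1$ for at most $4\ell$ of them.

Let $A$ be the matrix whose columns are their patterns restricted to $V_0$. Comparing coefficients in (4.7) shows that $AA^{\mathsf T}$ is $2^{J+1}$ times the identity. By the Cauchy–Binet formula, some $m$ columns form a matrix $A_0$ with
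$$|\det A_0|^{1/m}=\Omega(2^{J/2}). \tag{4.8}$$
Keep only the corresponding $m$ nets. For $\theta\in[0,1]^m$, let $x_\theta$ be the load when net $i$ uses $T_i^1$ with weight $\theta_i$ and $T_i^0$ with weight $1-\theta_i$.

Suppose that for every $\theta$ some routing $(T_i)$ has loads $y\le x_\theta+\Delta$. We may prune its trees so that all leaves are pins. Since
$$\sum_e\bigl(y(e)-x_\theta(e)\bigr)=\sum_i\xi(T_i)\ge0,$$
both $\sum_i\xi(T_i)$ and $\|y-x_\theta\|_1$ are $O(\Delta m)$.

Let $G\subseteq\mathbb R^{V_0}$ consist of the restrictions to $V_0$ of all translates of $\pm P_j/w_j$ and $\pm Q_j/w_j$, for $0\le j<J$, that are centred at sites of $L_n$. The case $j=0$ supplies the coordinate vectors multiplied by $\pm\frac12$. Sum (4.3) over the nets and compare with (4.2). This gives a vector $\chi\in\{0,1\}^m$ with
$$A_0(\theta-\chi)\in c_2\Delta m\cdot\operatorname{conv}G, \tag{4.9}$$
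where $c_2$ is an absolute constant.

We have
$$\sum_{g\in G}\|g\|_2=O(m)\sum_j2^{j/2}/w_j=O(m).$$
By Carathéodory's theorem, $\operatorname{conv}G$ is covered by the simplices spanned by the origin and $m$ points of $G$. Hadamard's inequality therefore gives
$$\operatorname{vol}(\operatorname{conv}G)\le\frac1{(m!)^2}\Bigl(\sum_{g\in G}\|g\|_2\Bigr)^m\le\bigl(O(1/m)\bigr)^m.$$

By (4.9), the parallelepiped $A_0[0,1]^m$ is covered by $2^m$ sets, each of volume $(O(\Delta))^m$. Now (4.8) yields $\Delta=\Omega(2^{J/2})$. Hence, for a small enough $c_1$, some $\theta$ has the required property. ∎

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Whenever $n\ge2$ and $1\le W\le n^{5/4}$, some instance in $L_n$ has minimum fractional width $W^*\le W$, while every routing of it, by arbitrary trees, has width at least $W^*+c\sqrt W$.*

**Proof.** A single net consisting of two opposite corners of a face has a gap of at least $1/2$. This settles bounded $W$, so assume that $W$, and hence $n$, is large.

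Put $k=\lfloor W\rfloor$. Take the largest odd $J$ for which $4\ell\le k$ and $8D\le n$. We have $\ell=O(2^J)$, $D=O(3^{J/2})$ and $\log_34>5/4$, so $2^J=\Omega(W)$.

Take the nets and loads of Lemma 4.2. For each edge $e$, add $k-\lceil x(e)\rceil$ nets whose two pins are the ends of $e$. The resulting instance has $W^*\le k$.

Consider any routing, of width $k'$, pruned so that all leaves are pins. Suppose that a net added for $e$ uses a path $\pi$ other than $e$.

* If $e$ is used by some net that was not added for $e$, replace $e$ by $\pi$ in that net's route, prune, and give $e$ to the added net. No load increases.
* Otherwise, move the added net onto $e$. The load of $e$ is then at most $k$.

Each step increases the number of added nets that use their own edges. Eventually they all do, and the width is at most $\max(k,k')$. By Lemma 4.2, this width is at least $k-1+c_12^{J/2}>k$. Hence $k'\ge k+\Omega(\sqrt W)$. ∎

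## 5. Conclusions

When all trees are permitted and $1\le W\le n^{5/4}$, the largest difference between the integral and fractional optima, over instances in $L_n$ with fractional optimum at most $W$, is $\Theta(\sqrt W)$. In the error term $\sqrt{W\log n}$ of [20], the logarithm is thus the price of keeping to the listed trees, while the square root belongs to the routing problem itself.

The results have three limitations. Our constants and the exponent of the running time are very large, and we have not tried to reduce them. Patching may use edges that carry no fractional load, so Theorem 3.3 does not cover arrays with completely blocked channels. Finally, the lower bound uses nets with $\Theta(W)$ pins. It does not determine the gap for nets of bounded size, or for widths far above $n^{5/4}$.

## References

[1] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* **4** (1984), 259–264.

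[2] D. Alemán-Espinosa and N. Kumar, Unsplittable multicommodity flows in outerplanar graphs, arXiv:2505.13635 (2025).

[3] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *J. ACM* **45** (1998), 753–782.

[4] G. Borradaile, P. Klein and C. Mathieu, An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs, *ACM Trans. Algorithms* **5** (2009), Article 31.

[5] R. Carr and S. Vempala, Randomized metarounding, *Random Structures and Algorithms* **20** (2002), 343–352.

[6] Y. Dinitz, N. Garg and M. X. Goemans, On the single-source unsplittable flow problem, *Combinatorica* **19** (1999), 17–41.

[7] P. Erdős and L. Lovász, Problems and results on 3-chromatic hypergraphs and some related questions, in *Infinite and Finite Sets*, North-Holland (1975), 609–627.

[8] P. Gács, Reliable computation with cellular automata, *J. Comput. System Sci.* **32** (1986), 15–78.

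[9] M. R. Garey and D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM J. Appl. Math.* **32** (1977), 826–834.

[10] M. J. E. Golay, Complementary series, *IRE Trans. Information Theory* **7** (1961), 82–87.

[11] K. Jansen and H. Zhang, Approximation algorithms for general packing problems and their application to the multicast congestion problem, *Math. Programming* **114** (2008), 183–206.

[12] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani, Global wire routing in two-dimensional arrays, *Algorithmica* **2** (1987), 113–129.

[13] T. Leighton, C.-J. Lu, S. Rao and A. Srinivasan, New algorithmic aspects of the local lemma with applications to routing and partitioning, *SIAM J. Comput.* **31** (2001), 626–641.

[14] T. Leighton, S. Rao and A. Srinivasan, Multicommodity flow and circuit switching, *Proc. 31st Hawaii International Conference on System Sciences* (1998), 459–465.

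[15] L. Lovász, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* **7** (1986), 151–160.

[16] R. A. Moser and G. Tardos, A constructive proof of the general Lovász local lemma, *J. ACM* **57** (2010), Article 11.

[17] J. Poremba and F. B. Shepherd, A family of well-behaved multiflow instances, arXiv:2611.03858 (2026).

[18] Y. Rabani, Path coloring on the mesh, *Proc. 37th Symposium on Foundations of Computer Science* (1996), 400–409.

[19] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *J. Comput. System Sci.* **37** (1988), 130–143.

[20] P. Raghavan and C. D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, *Combinatorica* **7** (1987), 365–374.

[21] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* **81** (1995), 73–205.
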